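# Escaping Saddle Points Can Take Exponential Time with Controlled Norm of the Hessian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods for nonconvex problems are safeguarded, and analyzed, through bounds on the eigenvalues of the inverse Hessian approximation. We determine what these bounds guarantee at a saddle point. Let the eigenvalues lie in $[1,\kappa]$ and let the gradient noise be Gaussian. The worst-case time to leave a quadratic saddle with curvature $L$ in $n-1$ directions and $-\gamma$ in one is then exponential in $(\kappa-1)^2nL/\gamma$. Our upper and lower bounds match up to absolute constants in the exponent. For SGD, this time is logarithmic in $n$. As a consequence, reaching an $\epsilon$-second-order stationary point can take $\exp(\Omega(n/\sqrt\epsilon))$ iterations for every fixed $\kappa>1$. Existing algorithms are affected: stochastic damped L-BFGS can need $\exp(\Omega(nL/\gamma))$ iterations on quadratic losses, and its variance-reduced version VARCHEN can converge to a saddle from all but an exponentially small fraction of starting points.

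## 1 Introduction and Related Work

We study the minimization of a nonconvex function $f(x)=\mathbb E_\xi[F(x,\xi)]$ over $\mathbb R^n$, where the expectation may be a finite average, by the iteration
$$x_{k+1}=x_k-\alpha H_k\,g(x_k,\xi_k).\tag{1}$$
Here $g(x,\xi)=\nabla_xF(x,\xi)$, $\alpha>0$ is the step size, and the positive definite matrix $H_k$ is computed from earlier samples.

The general theory of (1) asks only that the eigenvalues of $H_k$ stay in a fixed positive interval (Sunehag et al., 2009; Wang et al., 2017). This gives the first-order guarantees of SGD, at a cost polynomial in the ratio $\kappa$ of the endpoints. Wang et al. obtain such matrices by damping the L-BFGS update. Lotfi et al. (2020) aim at highly nonconvex, ill-conditioned problems. Their algorithm, VARCHEN, clips the initial scaling, discards old pairs when estimates of the extreme eigenvalues leave a prescribed range, and adds variance reduction (Johnson and Zhang, 2013). On such problems a small gradient may only signal a saddle point, so one wants to know whether eigenvalue control also preserves the ability of SGD to move on.

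For $H_k=I$ this ability is well understood. Strict saddles are avoided almost surely (Pemantle, 1990; Qiu et al., 2026). With isotropic noise they are left in polynomial time (Ge et al., 2015), and the dimension enters only through logarithms (Jin et al., 2021). The exponential lower bound of Du et al. (2017) needs a chain of saddles and disappears when noise is added. Newton's method is attracted to saddles, but its matrix is indefinite there (Dauphin et al., 2014).

The closest work is that of Staib et al. (2019). They prove polynomial escape times for adaptive methods that track a regular function of the iterate, a structure that eigenvalue control does not provide. Recent studies of general random preconditioners concern first-order complexity (Fang et al., 2026) and asymptotic normality (An and Huo, 2026). We know of no earlier escape-time bound that relies on eigenvalue control alone.

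### Contributions

- **The worst-case escape time:** it is exponential in $(\kappa-1)^2nL/\gamma$, and this exponent is sharp in all four parameters (Theorems 1 and 3).
- **No polynomial second-order complexity:** for every $\kappa>1$, the guarantee of Jin et al. fails by a factor exponential in both the dimension and $\epsilon^{-1/2}$ (Corollary 2).
- **A threshold for infrequent updates:** holding $H_k$ fixed restores fast escape, and we find the required period, including its leading constant (Proposition 4).
- **Lower bounds for damped L-BFGS:** the algorithm produces exponential traps by itself, with or without variance reduction, for every choice of its memory, damping and clipping parameters (Theorems 5 and 6).

**Notation.** Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $e_n$ is the last coordinate vector. We write $x=(v,u)\in\mathbb R^{n-1}\times\mathbb R$. The $\sigma$-field $\mathcal F_k$ is generated by $\xi_0,\dots,\xi_{k-1}$. The positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise.

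## 2 Formulation of the problem

We call $(H_k)$ **$\kappa$-controlled** if each $H_k$ is symmetric, is $\mathcal F_k$-measurable and satisfies
$$I\preceq H_k\preceq\kappa I.$$
General bounds $\lambda I\preceq H_k\preceq\Lambda I$ reduce to this form, with $\kappa=\Lambda/\lambda$, by absorbing $\lambda$ into $\alpha$.

The main example is damped L-BFGS with clipped scaling. Its *parameters* are a memory $p\ge1$, a damping level $\eta\in(0,1)$ and an interval $[\omega_-,\omega_+]\subset(0,\infty)$. Let
$$s_k=x_{k+1}-x_k,\qquad y_k=g(x_{k+1},\xi_k)-g(x_k,\xi_k).$$
The ratio $y_k^\top y_k/s_k^\top y_k$ is clipped to $[\omega_-,\omega_+]$, with any convention if $s_k^\top y_k=0$. The scaling $\tau_{k+1}$ is either the clipped value, as printed by Lotfi et al., or its reciprocal, as is customary. Our results cover both choices. Set
$$\hat y_k=\theta_ky_k+(1-\theta_k)s_k/\tau_{k+1},\tag{2}$$
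where $\theta_k$ is the largest number in $[0,1]$ for which $s_k^\top\hat y_k\ge\eta\|s_k\|^2/\tau_{k+1}$. Then $H_{k+1}$ is obtained from $\tau_{k+1}I$ by applying
$$H\mapsto\Big(I-\frac{s\hat y^\top}{s^\top\hat y}\Big)H\Big(I-\frac{\hat ys^\top}{s^\top\hat y}\Big)+\frac{ss^\top}{s^\top\hat y}\tag{3}$$
with the latest $p_{k+1}$ pairs, oldest first. We take $H_0=I$ and skip zero steps. The number $p_{k+1}\in\{1,\dots,p\}$ may be chosen by any rule based on the past, which includes the deletion test of VARCHEN.

Suppose that $g(\cdot,\xi)$ is $L_g$-Lipschitz. Then the factors in (3) are bounded, and each update adds at most $\|\hat y\|^2/s^\top\hat y$ to $\|H^{-1}\|$. Hence
$$\lambda I\preceq H_k\preceq\Lambda I,\tag{4}$$
where $\lambda,\Lambda>0$ depend only on the parameters and on $L_g$.

## 3 An exponential lower bound with controlled Hessian norm

We use the standard local model of a saddle point. All proofs are in Appendix A.

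**Assumption 1.** We have $n\ge3$ and $f(x)=\frac12x^\top Ax$, where $A=\operatorname{diag}(A_+,-\gamma)$, $\ell I\preceq A_+\preceq LI$ and $0<\gamma\le\ell\le L$.

**Assumption 2.** We have $g(x_k,\xi_k)=\nabla f(x_k)+\sigma w_k$, where $\sigma>0$ and the $\xi_k=w_k$ are independent $\mathcal N(0,I)$ vectors. Moreover, $\alpha\le1/(8\kappa^2L)$.

Up to the factor 8, this is the step size restriction of Wang et al. (2017). The **escape time** to depth $\Delta>0$ is
$$T_\Delta=\inf\{k:f(x_k)\le-\Delta\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\kappa>1$, and set*
$$\mathcal D=(\kappa-1)^2n\ell/\gamma,\qquad\delta=\min\{2,\kappa-1\}/10.$$
*There is a map $x\mapsto H(x)$, independent of $\alpha$ and $\sigma$, with $I\preceq H(x)\preceq\kappa I$ and the following property. If $H_k=H(x_k)$, $|u_0|\le\delta\|v_0\|$ and $\Delta\ge\alpha\sigma^2\mathcal D$, then for all $K$,*
$$\mathbb P(T_\Delta\le K)\le(2+8\alpha LK)\exp(-c\,\mathcal D).$$

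The mechanism is that of a Brownian ratchet, which turns noise into drift (see Reimann, 2002). Noise keeps the gradient in the stable directions away from zero. An off-diagonal entry of $H_k$ redirects part of that gradient toward the hyperplane $u=0$. The resulting force grows with $n$ and $\ell$, whereas the force that expels the iterate is only $\gamma|u|$.

If $\nabla^2f$ is $\rho$-Lipschitz, a point is *$\epsilon$-second-order stationary* when $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

**Corollary 2.** *Let $n\ge3$, $\kappa>1$ and $\sqrt{\rho\epsilon}\le cL$. There is a function $f$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(0)-\inf f\le C\epsilon^{3/2}\rho^{-1/2}$ for which the following holds. Under Assumption 2, with $x_0=0$ and $\kappa^2nL\alpha\sigma^2\le\epsilon^2$, some $\kappa$-controlled sequence satisfies*
$$\mathbb P\big(\text{some }x_k,\ k\le K,\text{ is }\epsilon\text{-second-order stationary}\big)\le(2+K)\exp\Big(-\frac{c(\kappa-1)^2nL}{\sqrt{\rho\epsilon}}\Big).$$

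The condition on $\sigma$ is the one under which the usual descent estimate gives an average squared gradient of order $\epsilon^2$. On the same function, perturbed gradient descent needs only $L/\sqrt{\rho\epsilon}$ iterations, up to logarithmic factors (Jin et al., 2021).

## 4 Complexity Analysis

The exponent in Theorem 1 cannot be improved.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\kappa\ge1$, and let $f(x_0)\le0$. For every $\kappa$-controlled sequence and every $\Delta>0$, with probability at least $1/2$,*
$$T_\Delta\le\frac C{\alpha\gamma}\left[\exp\Big(\frac{C(\kappa-1)^2\operatorname{tr}A_+}{\gamma}\Big)+\log\Big(2+\frac{\operatorname{tr}A_+}\gamma+\frac\Delta{\alpha\sigma^2}\Big)\right].$$

For $A_+=LI$ and $x_0=0$, the exponents in Theorems 1 and 3 are both of order $(\kappa-1)^2nL/\gamma$. When $\kappa-1=O(\sqrt{\gamma/(nL)})$, every controlled method escapes in time logarithmic in $n$, like SGD. That range leaves almost no room for preconditioning.

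A different safeguard is to change $H_k$ only occasionally, as Byrd et al. (2016) do to save computation. It works precisely when $H_k$ is held for as long as SGD itself needs to escape.

**Proposition 4.** *Let Assumptions 1 and 2 hold with $A_+=\gamma I$, $x_0=0$ and $\Delta=\alpha\sigma^2n$. Fix $\kappa>1$, $\alpha$, $\gamma$ and $\varepsilon\in(0,1)$, and let $n\to\infty$. Consider the $\kappa$-controlled sequences that change only at multiples of $m=m(n)$, and set*
$$m^*=\frac{\log n}{2\log(1+\alpha\gamma)}.$$

*(a) If $m\ge(1+\varepsilon)m^*$, every such sequence has $T_\Delta\le\lceil(1+\varepsilon)m^*\rceil$ with probability tending to one.*

*(b) If $m\le(1-\varepsilon)m^*$, some such sequence has $T_\Delta\ge\exp(n^{\varepsilon/3})$ with probability tending to one.*

## 5 Results for damped L-BFGS

The matrices of Theorem 1 were designed to trap the iterates. We now show that the updates (2) and (3) do so unaided.

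Take $A_+=LI$. Given $a\ge2$ and $q\in(0,1)$, put $a'=(1+(1-q)a)/q$ and consider the oracle
$$g(x,\xi)=\begin{cases}(Lv,\ a\gamma u)&\text{with probability }1-q,\\[2pt](Lv,\ -a'\gamma u)+\sigma q^{-1/2}w,\quad w\sim\mathcal N(0,I),&\text{with probability }q.\end{cases}\tag{5}$$
Each sample is the gradient of a quadratic, and is $L$-Lipschitz when $\max\{a,a'\}\gamma\le L$. The oracle is unbiased and its covariance is at least $\sigma^2I$. At the saddle, the noise is rotation invariant.

**Theorem 5.** *Fix the parameters of damped L-BFGS. There are constants $a,q,L_0,c,C$, depending only on these parameters, such that the following holds. Let $n\ge3$, $L\le L_0$ and $\gamma\le cL$. There is $\alpha_0>0$, which may also depend on $n,L,\gamma$, such that for all $\alpha\le\alpha_0$, $\sigma>0$ and $\Delta\ge\alpha\sigma^2nL/\gamma$, the method (1)–(3) with oracle (5) and $x_0=0$ satisfies, for all $K$,*
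$$\mathbb P(T_\Delta\le K)\le C(1+\alpha\gamma K)\exp(-c\,nL/\gamma).$$

The condition $L\le L_0$ fixes the scale of the loss, so that damping is active. It does not restrict $L/\gamma$. With $H_k=I$ and the same oracle, $\mathbb E[u_k^2]$ grows at least by the factor $(1+\alpha\gamma)^2$ per iteration.

VARCHEN replaces the gradient in (1) by
$$\tilde g_k=g(x_k,\xi_k)-g(\tilde x,\xi_k)+\nabla f(\tilde x),$$
where $\tilde x$ is the iterate at the start of the current epoch. Consider the two losses
$$f_{1}=f+\tfrac12(b\|v\|^2-au^2),\qquad f_2=f-\tfrac12(b\|v\|^2-au^2),\qquad f=\tfrac12(\|v\|^2-u^2).\tag{6}$$
Each epoch uses both losses once, in either order.

**Theorem 6.** *Fix the parameters. There are $a,b,\alpha_0>0$ such that every $\alpha\le\alpha_0$ admits a number $\delta\in(0,1)$, independent of $n$, with the following property. On (6), VARCHEN converges to the saddle point $0$ from every $x_0$ with $|u_0|\le\delta\|v_0\|$, whatever order is used in each epoch.*

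By the spherical cap bound, a rotation-invariant random $x_0$ lies in this cone with probability at least $1-2\exp(-\delta^2n/4)$. Exponentially many random restarts are therefore needed. By contrast, SVRG multiplies $u$ by $1+2\alpha+O(\alpha^2)$ in every epoch.

## 6 Conclusion

Eigenvalue control costs a polynomial factor for first-order guarantees and an exponential factor for second-order ones. The exponent grows with the dimension and with the ill-conditioning of the saddle, and damped L-BFGS attains this growth. A polynomial second-order theory must therefore use more than the spectrum of $H_k$, for instance how often $H_k$ changes.

Our constructions are worst cases in exact arithmetic, and they do not measure how often trapping occurs in training. The upper bounds concern one quadratic saddle. A matching upper bound for general nonconvex functions remains open.

## Appendix A. Proofs

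We use three standard facts.

- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). If $Z$ is a centered $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb E\exp(tZ)\le\exp(t^2K^2/2)$.
- **The inequality of Dubins and Savage (1965).** Let $X_j$ be martingale differences with conditional variances $V_j$, and let $a,b>0$. The probability that $\sum_{j<k}X_j\ge b+a\sum_{j<k}V_j$ for some $k$ is at most $1/(1+ab)$.
- **The entropy inequality.** For any event $E$, $\ \mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$.

Except in the proof of Theorem 6, we measure $x$ in units of $\sigma\sqrt\alpha$, and $f$ and $\Delta$ in units of $\alpha\sigma^2$. Under Assumptions 1 and 2 the iteration becomes
$$x_{k+1}=x_k-\alpha H_kAx_k-\sqrt\alpha\,H_kw_k.\tag{7}$$
We write $r=\|v\|$ and $\varsigma=\operatorname{sign}u$, with $\operatorname{sign}0=1$. We set $\hat v=(v/r,0)$, or any unit vector orthogonal to $e_n$ if $v=0$. A subscript $+$ on a function of the iterate denotes its value after one step.

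### Proof of Theorem 1

Let $P$ be the orthogonal projector onto $\{\hat v,e_n\}^\perp$ and let $h=1+5\delta\le2$. Define
$$H(x)=\kappa P+h(I-P)+5\delta\varsigma(\hat ve_n^\top+e_n\hat v^\top).$$
Its eigenvalues are $\kappa$, $1$ and $1+10\delta\le\kappa$. It is unchanged by positive rescaling of $x$, and $\|H\hat v\|,\|He_n\|\le\sqrt5$.

Put $\nu=\kappa\sqrt{n\ell}$ and $G=\hat v^\top Ax\in[\ell r,Lr]$. By (7),
$$\begin{aligned}
u_+&=u+\alpha(h\gamma u-5\delta\varsigma G)-\sqrt\alpha(He_n)^\top w,\\
\hat v^\top x_+&=r-\alpha(hG-5\delta\gamma|u|)-\sqrt\alpha(H\hat v)^\top w,\\
\|Px_+\|&=\sqrt\alpha\,\kappa\chi,\qquad\chi=\|Pw+\sqrt\alpha PAx\|.
\end{aligned}$$
Symmetry and convexity give $\mathbb E\chi\ge\mathbb E\|Pw\|\ge\sqrt{2(n-2)/\pi}\ge\sqrt n/3$. By the Cauchy–Schwarz inequality,
$$r_+\ge\sqrt{1-\alpha\ell}\;\hat v^\top x_++\sqrt{\alpha\ell}\,\|Px_+\|.$$
Since $r-2\alpha G\ge0$ and $(1-\alpha\ell)(r-2\alpha G)\ge r-3\alpha G$, we obtain
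$$r_+\ge r-3\alpha G+\alpha\nu/3+\sqrt\alpha Z_1,$$
where $Z_1$ is a centered function of $w$ with Lipschitz constant at most $\sqrt5+\kappa\sqrt{\alpha\ell}\le\sqrt5+1$.

Let $W^\pm=\pm u-\delta r$ and $W^*=\delta\nu/(12\gamma)$. Define the trap
$$\Omega=\{x:|u|-\delta r\le W^*\}.$$
On $\Omega$ we have $2\gamma|u|\le\delta\nu/6+2\delta G$, because $\gamma r\le G$. Substituting in the formulas above gives
$$\begin{aligned}
W^{\varsigma}_+&\le W^\varsigma-\alpha\delta\nu/6+\sqrt\alpha Z,\\
W^{-\varsigma}_+&\le W^{-\varsigma}+8\alpha\delta Lr-\alpha\delta\nu/3+\sqrt\alpha Z',
\end{aligned}$$
where $Z$ and $Z'$ are centered and $3$-Lipschitz.

Take $\beta=\delta\nu/27$, so that $9\beta^2/2=\beta\delta\nu/6$. Gaussian concentration yields
$$\mathbb E\exp(\beta W_+^\varsigma)\le\exp(\beta W^\varsigma),\qquad\mathbb E\exp(\beta W_+^{-\varsigma})\le\exp(\beta W^{-\varsigma}+8\alpha Lt),$$
with $t=\beta\delta r$. Now $\beta W^{-\varsigma}\le-t$ and $8\alpha L\le1$. By convexity, $e^{-t}(e^{8\alpha Lt}-1)\le8\alpha L$. Therefore $V=\exp(\beta W^+)+\exp(\beta W^-)$ satisfies $\mathbb EV_+\le V+8\alpha L$ on $\Omega$.

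Initially $V\le2$, and $V>\exp(\beta W^*)$ outside $\Omega$. Stopping at the exit time gives
$$\mathbb P(x_k\notin\Omega\text{ for some }k\le K)\le(2+8\alpha LK)\exp(-\beta W^*).\tag{8}$$
We have $(\kappa-1)/10\le\delta\kappa\le3(\kappa-1)/10$. Hence $\beta W^*\ge c\mathcal D$ and $\gamma W^{*2}<\mathcal D$. Finally, on $\Omega$,
$$f\ge\tfrac12\ell r^2-\gamma W^{*2}-\gamma\delta^2r^2>-\mathcal D,$$
so the iterates cannot escape without leaving $\Omega$. ∎

### Proof of Corollary 2

We use the original units. Let $\gamma=2\sqrt{\rho\epsilon}$, $\ell=L/2$ and $R=C_0\gamma/\rho$ with $C_0\ge1$. Fix a smooth function $\psi:\mathbb R\to[0,1/4]$ that equals $t^2/2$ for $|t|\le1/2$ and vanishes for $|t|\ge1$. Define
$$f(x)=\tfrac12\ell\|v\|^2-\gamma S^2\psi(u/S),\qquad S=\sqrt{R^2+\|v\|^2}.$$
The derivatives of order $j\le3$ of $(S,u)\mapsto S^2\psi(u/S)$ are $O(S^{2-j})$. Those of $v\mapsto S$ are $O(S^{1-j})$, uniformly in $n$. Thus $\|\nabla^2f\|\le\ell+C\gamma\le L$. If $C_0$ is a large absolute constant, also $\|\nabla^3f\|\le C\gamma/R\le\rho$. Moreover, $f(0)=0$ and $f\ge-\gamma R^2/4$, which is the stated bound on the gap.

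On $\{|u|<S/2\}$, the function $f$ is the quadratic of Assumption 1 with $A_+=\ell I$. No point of this set is $\epsilon$-second-order stationary. The condition on the noise gives $\sigma\sqrt\alpha\,W^*\le\epsilon/\gamma\le R/4$. Points of the trap therefore satisfy $|u|\le(R+r)/4<S/2$, and (8) applies. ∎

### Proof of Theorem 3

We tilt the noise toward escape and bound the entropy cost, as in the classical theory of exit problems (Freidlin and Wentzell, 1984). The tilt must work for every controlled sequence.

Let $\zeta_0=\min\{1,4(\kappa-1)^2\}$. For $\zeta\in\{\zeta_0,1\}$ and $b\ge0$, define
$$\begin{aligned}
Y_b(x)&=\tfrac\zeta2v^\top A_+v-\int_0^{|u|}\max\{\gamma t,b\}\,dt,&g_b(x)&=(A_+v,\ -\varsigma\max\{\gamma|u|,b\}),\\
\Gamma_b(x)&=\zeta\|A_+v\|^2+\max\{\gamma|u|,b\}^2,&N&=\zeta\kappa^2\operatorname{tr}A_+.
\end{aligned}$$
Note that $g_0(x)=Ax$ and $\Gamma_0\ge2\gamma|Y_0|$.

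**Lemma 7.** *Let $x_{k+1}=x_k-\alpha H_kg_b(x_k)-\sqrt\alpha H_kw_k$, with $\alpha$ and $w_k$ as in Assumption 2 and $(H_k)$ $\kappa$-controlled. With probability at least $0.9$, for all $k$,*
$$Y_b(x_k)\le Y_b(x_0)+80\kappa^2-\alpha\sum_{j<k}\big(\Gamma_b(x_j)/4-2N\big).$$

*Proof.* Write $g_b=(g',g'')$, $\pi=(\zeta g',g'')$ and $\Gamma=\Gamma_b$. We claim that $\pi^\top Hg_b\ge\Gamma/2$. This is clear if $\zeta=1$. Otherwise $\sqrt\zeta=2(\kappa-1)$, and the off-diagonal block of $H$ has norm at most $\kappa-1$, so
$$\pi^\top Hg_b\ge\Gamma-\sqrt\zeta\,\|g'\|\,|g''|\ge\Gamma/2.$$

Let $\hat A=\operatorname{diag}(A_+,0)$, $B=H\hat AH$ and $d=x_+-x$. Since $Y_b$ is concave in $u$, its increment is at most $\pi^\top d+\frac\zeta2d^\top\hat Ad$. Furthermore,
$$\tfrac\zeta2d^\top\hat Ad\le\alpha^2\kappa^2L\zeta\|g_b\|^2+\alpha\zeta w^\top Bw\le\alpha\Gamma/8+\alpha\zeta w^\top Bw.$$
As $\zeta\operatorname{tr}B\le N$, the increment is at most $-\frac38\alpha\Gamma+\alpha N+X$, where
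$$X=-\sqrt\alpha(H\pi)^\top w+\alpha\zeta(w^\top Bw-\operatorname{tr}B).$$
The variable $X$ is centered. Using $\|\pi\|^2\le\Gamma$ and $\alpha\|B\|\le1/8$, we bound its variance by
$$\alpha\|H\pi\|^2+2\alpha^2\zeta^2\operatorname{tr}B^2\le8\kappa^2\alpha(\Gamma/8+N).$$
Apply the Dubins–Savage inequality with the constants $1/(8\kappa^2)$ and $80\kappa^2$. ∎

In Steps 1–3 we take $\zeta=\zeta_0$, and we set $M=160\kappa^2+16N/\gamma$. Then $80\kappa^2\le M/2$ and $2N\le\gamma M/8$. Since $\zeta_0\kappa^2\le9(\kappa-1)^2$ and $\operatorname{tr}A_+\ge\gamma$,
$$M\le C\big(1+(\kappa-1)^2\operatorname{tr}A_+/\gamma\big).\tag{9}$$

**Step 1: one attempt.** Start at a stopping time at which $Y_0\le M$. Let $K_1=\lceil28/(\alpha\gamma)\rceil$, and call the attempt successful if $Y_0\le-M$ after $K_1$ further steps.

Take $b^2=\gamma M$. Then $Y_0-M/2\le Y_b\le Y_0$ and $\Gamma_b\ge\gamma M$. Let $\mathbb Q$ be the law under which, during the attempt, $w_k$ has conditional mean $\sqrt\alpha(g_b-g_0)(x_k)$ and identity covariance. Under $\mathbb Q$, Lemma 7 applies. With probability at least $0.9$, the final value of $Y_b$ is at most
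$$M+M/2-28M/8=-2M,$$
and the attempt succeeds.

Because $\|g_b-g_0\|\le b$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K_1\alpha b^2/2\le14.5M$. By the entropy inequality, the conditional probability of success under $\mathbb P$ is at least $\exp(-17M)$.

**Step 2: there are many attempts.** Let $S$ be the first time at which $Y_0\le-M$. Put $m=\lceil3\exp(17M)\rceil$ and $K=2K_1(m+1)$. Start an attempt whenever $Y_0\le M$ and none is in progress.

Apply Lemma 7 from time 0 with $b=0$, noting that $Y_0(x_0)\le f(x_0)\le0$. Suppose that its conclusion holds and that $S>K$. Let $J$ count the indices $j<K$ with $Y_0(x_j)>M$. Each of them has $\Gamma_0\ge2\gamma M$, so
$$-M<M/2-\alpha\gamma MJ/2+\alpha\gamma MK/8.$$
Thus $J\le3/(\alpha\gamma)+K/4\le K/2$. At least $m+1$ attempts therefore start before time $K$, and the first $m$ fail. It follows that $\mathbb P(S>K)\le0.1+e^{-3}<0.15$.

**Step 3: growth after time $S$.** Apply Lemma 7 from time $S$ with $b=0$. While $Y_0\le-M/2$, we have $\Gamma_0/4-2N\ge\gamma|Y_0|/4$. By induction, with conditional probability at least $0.9$,
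$$Y_0(x_{S+j})\le-\tfrac M2(1+\alpha\gamma/4)^j\qquad\text{for all }j\ge0.$$
In particular, $\|Ax_{S+j}\|^2\ge\gamma M(1+\alpha\gamma/4)^j$.

**Step 4: decrease of $f$.** Apply Lemma 7 from time 0 with $\zeta=1$ and $b=0$, so that $Y_0=f$. Combined with Steps 2 and 3, it shows that with probability at least $1/2$, for all $K'$,
$$f(x_{K+K'})\le\tfrac32M+2(K+K')\alpha\kappa^2\operatorname{tr}A_+-M(1+\alpha\gamma/4)^{K'}.$$
Here $\kappa^2\le M$ and $\alpha\gamma K\le C\exp(17M)$. The right-hand side is therefore at most $-\Delta$ for
$$K'=\Big\lceil\frac C{\alpha\gamma}\big(M+\log(2+\operatorname{tr}A_+/\gamma+\Delta)\big)\Big\rceil.$$
Hence $T_\Delta\le K+K'$, and (9) completes the proof. ∎

### Proof of Proposition 4

In our units $\Delta=n$. Constants may depend on $\alpha,\gamma,\kappa,\varepsilon$.

**(a)** Let $k=\lceil(1+\varepsilon)m^*\rceil\le m$. The first $k$ steps use one matrix $H$. The matrix $H^{1/2}AH^{1/2}$ has one eigenvalue $-\gamma'\in[-\kappa\gamma,-\gamma]$, and the others lie in $(0,\kappa\gamma]$. In its eigenbasis, each coordinate of $H^{-1/2}x$ is a Gaussian autoregression with innovation variance in $[\alpha,\alpha\kappa]$.

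The stable coordinates contribute to $f(x_k)$ a nonnegative amount of mean at most $\kappa n/2$. The unstable coordinate is a centered Gaussian with variance at least
$$\frac{(1+\alpha\gamma')^{2k}-1}{3\gamma'}\ge c\,n^{1+\varepsilon}.$$
Hence $f(x_k)\le-n$ with probability tending to one.

**(b)** Let $\delta=\min\{\varepsilon/4,(\kappa-1)/2\}$ and $h=1+\delta$. We show that the set
$$\Omega=\{|u|\le\delta r/4,\ r\le C'\sqrt n\}$$
is preserved over a period with high probability. If a period starts at $x\in\Omega$, choose
$$H=hI+\frac{2hru}{r^2+u^2}(\hat ve_n^\top+e_n\hat v^\top),$$
with $H=hI$ if $x=0$. Outside $\Omega$, use $H=I$. The eigenvalues of $H$ lie in $[1,1+2\delta]$, and for $x\ne0$ in $\Omega$ a direct computation gives
$$HAx=\gamma h\,\frac{r^2-u^2}{r^2+u^2}\,x.$$

After $i\le m$ steps, the iterate is thus $\omega^ix+Z_i+Z_i^\perp$ for some $\omega\in[0,1-\alpha\gamma/2]$. The vector $Z_i$ is a centered Gaussian in $\operatorname{span}\{\hat v,e_n\}$, with
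$$\mathbb E\|Z_i\|^2\le C\big(1+\alpha\gamma(1+2\delta)\big)^{2m}\le Cn^{1-\varepsilon/2}.$$
The vector $Z_m^\perp$ is isotropic Gaussian in the orthogonal complement, with coordinate variance in $[\alpha,C]$. Fix $c_0\in(0,1)$. For large $n$, with probability at least $1-\exp(-cn^{\varepsilon/2})$,
$$\max_{i\le m}\|Z_i\|\le c_0\sqrt n,\qquad\sqrt{\alpha n}/2\le\|Z_m^\perp\|\le C\sqrt n.$$

On this event, the values $r'$ and $u'$ at the end of the period satisfy
$$\omega^mr+(c'-c_0)\sqrt n\le r'\le\omega r+(C+1)\sqrt n,\qquad|u'|\le\delta\omega^mr/4+c_0\sqrt n,$$
where $c'>0$ depends on $C'$ but not on $c_0$. Choose $C'$ large and then $c_0$ small. The period then ends in $\Omega$. During the period, $|u|\le r/4+2c_0\sqrt n$, so $f\ge-4\gamma c_0^2n>-n$. A union bound over $\exp(n^{\varepsilon/3})$ periods concludes. ∎

### Proof of Theorem 5

Constants now depend on the parameters of the algorithm. We will have $L_0\le1$ and $\max\{a,a'\}\gamma\le L$. The bounds (4) thus hold with $L_g=1$, so $\lambda$ and $\Lambda$ are fixed before $a$ and $q$. The rescaled iteration is
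$$x_{k+1}=x_k-\alpha H_kB_kx_k-\sqrt\alpha H_kw_k.$$
Here $(B_k,w_k)$ is independent of $\mathcal F_k$, $\mathbb EB_k=A$, and $w_k$ is centered with identity covariance and Gaussian tails.

Let $B=\operatorname{diag}(LI,a\gamma)$ and $\mu=1/\eta-1$. Let $\tau$ be the scaling used when the ratio is clipped at $\omega_-$. For $x\ne0$, define
$$H^*(x)=\tau(I+\mu bb^\top),\qquad b=Bx/\|Bx\|.$$

**Lemma 8.** *For every $\varepsilon>0$ there are $J$, $q$ and $L_0$, depending only on $\varepsilon$ and the parameters, such that if $L\le L_0$, $\alpha\le1$ and $x_k\ne0$, then*
$$\bar H:=\frac1J\sum_{j=k}^{k+J-1}\mathbb E[H_j\mid\mathcal F_k]\quad\text{satisfies}\quad\|\bar H-H^*(x_k)\|\le\varepsilon.$$

*Proof.* With probability at least $1-Jq$, all $J$ iterations draw the first alternative in (5). Consider this event, with $JL$ small.

Each step changes $Bx$ by at most $\Lambda L\|Bx\|$. So the sampled gradients are nonzero, and their directions are $b+O(JL)$, where $b$ is evaluated at $x_k$. Since $y_j=Bs_j$ and $0\prec B\preceq LI$, we have $\tau_{j+1}=\tau$, and (2) gives
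$$\hat y_j=(\eta/\tau)s_j+O(L\|s_j\|).$$

Let $P_j$ be the orthogonal projector onto $s_j^\perp$. The update (3) with the pair $(s_j,(\eta/\tau)s_j)$ maps $\frac\tau\eta(I-X)$ to $\frac\tau\eta(I-P_jXP_j)$. The initial matrix corresponds to $X=(1-\eta)I$. Hence, for $j\ge k+p$,
$$H_j=\frac\tau\eta\big(I-(1-\eta)\Pi_j\Pi_j^\top\big)+O(L),\qquad\Pi_j=P_{j-1}\cdots P_{j-p_j}.$$
The step $s_j$ is therefore parallel to $b-(1-\eta)\Pi_j\Pi_j^\top b+O(JL)$. Applying $P_j$ and using $\|\Pi_j^\top b\|\le\|P_{j-1}b\|$ gives
$$\|P_jb\|\le(1-\eta)\|P_{j-1}b\|+O(JL).$$
Since $\|P_j-(I-bb^\top)\|=\|P_jb\|$, it follows that $\|H_j-H^*(x_k)\|=O((1-\eta)^{j-k}+JL)$.

Averaging, and using (4) on the complementary event, we get $\|\bar H-H^*(x_k)\|=O(1/J+JL+Jq)$. Choose $J$, and then $L_0$ and $q$. ∎

Let $\Sigma=\frac1J\sum_{j=k}^{k+J-1}\mathbb E[H_j^2\mid\mathcal F_k]$, so that $\lambda^2I\preceq\Sigma\preceq\Lambda^2I$. Write $\Sigma_{vv}$ for its leading $(n-1)\times(n-1)$ block. At $x=x_k$, define
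$$\mathcal L\phi=-\nabla\phi^\top\bar HAx+\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi).$$
We use the scales and coordinates
$$\nu=\sqrt{nL},\qquad r_0=\nu/L,\qquad R=\nu/(a\gamma),\qquad z=r^2/r_0^2,\qquad t=|u|/R,$$
and work in the slab $t\le1$.

**Step 1: the stable coordinates return to the scale $r_0$.** Let $\phi=r_0\Phi(z)$, where $\Phi(z)=\sqrt{1+z}+2/(1+z)$. Then $\phi\ge0$, $\|\nabla\phi\|\le C$, and
$$\frac{\mathcal L\phi}\nu=-2z\Phi'\,\hat v^\top\bar H\hat v+2\sqrt z\,\Phi'\,\frac{\gamma u}\nu\,\hat v^\top\bar He_n+\frac{\Phi'\operatorname{tr}\Sigma_{vv}+2z\Phi''\,\hat v^\top\Sigma\hat v}n.$$
Since $\Phi'(0)=-3/2$, this is at most $-\lambda^2+O(\sqrt z)$ near $z=0$. Since $2\sqrt z\,\Phi'\to1$, it is at most $-\lambda\sqrt z/2+O(1)$ for large $z$. So there are $0<z_1<z_2$ and $c_1,C_1>0$, depending only on $\lambda$ and $\Lambda$, such that
$$\mathcal L\phi\le\begin{cases}C_1\nu&\text{if }z\in[z_1,z_2],\\-c_1\nu(1+\sqrt z)&\text{otherwise.}\end{cases}\tag{10}$$

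**Step 2: at that scale, $u$ is pushed back.** For $x\ne0$,
$$\varsigma e_n^\top H^*Ax=\tau\nu\Big(-\frac ta+\mu t\,\frac{z-t^2/a}{z+t^2}\Big)\ge\tau\mu\nu\frac{tz}{z+t^2}-\frac{\tau\nu}{\eta a}.$$
For $\delta\in(0,1]$ and $\beta>0$, let $V=\cosh(\beta u)\exp(\beta\delta\phi)$. Using Lemma 8 and $\|Ax\|\le\nu(1+\sqrt z)$, we obtain
$$\frac{\mathcal LV}{\beta\nu V}\le-\tau\mu|\tanh\beta u|\frac{tz}{z+t^2}+\delta\frac{\mathcal L\phi}\nu+\Big[\frac\tau{\eta a}+\varepsilon(1+\sqrt z)+\frac{C\beta}\nu\Big].\tag{11}$$
At $x=0$ the drift vanishes, and (11) holds without its first term.

Call $\{t\le1/2,\ z\le z_2\}$ the core. Suppose that $\beta R\ge2$. For $t\ge1/2$ and $z\in[z_1,z_2]$, the first term of (11) is then at most $-2c_2$, where $c_2=\tau\mu z_1/(8(1+z_1))$. Take $\delta=\min\{1,c_2/C_1\}$. By (10), outside the core the first two terms sum to at most $-c_3(1+\sqrt z)$ for some $c_3>0$.

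Now choose the constants in the following order.

1. Take $a$ large, $\varepsilon$ small and $\beta=c_4\nu$ with $c_4$ small, so that the bracket in (11) is at most $c_3(1+\sqrt z)$.
2. Take $J,q,L_0$ from Lemma 8.
3. Take $c$ in the hypothesis $\gamma\le cL$ so small that $\max\{a,a'\}\gamma\le L$, that $\beta R=c_4nL/(a\gamma)\ge2$, and that $\phi\le R/4$ on the core. The last requirement can be met because $r_0/R=a\gamma/L$.

Then $\mathcal LV\le0$ outside the core, and $V\le\exp(3\beta R/4)$ on the core. Throughout the slab, therefore,
$$\mathcal LV\le C\nu^2\exp(3\beta R/4).\tag{12}$$

**Step 3: back to the iterates.** The set $\Omega=\{V<\frac12\exp(\beta R)\}$ is bounded and lies in the slab. Let $x_k\in\Omega$ and $d=x_{k+J}-x_k$. In this step, $O(\cdot)$ may depend on $n,L,\gamma$. We have
$$\mathbb E[d\mid\mathcal F_k]=-J\alpha\bar HAx_k+O(\alpha^{3/2}),\qquad\mathbb E[dd^\top\mid\mathcal F_k]=J\alpha\Sigma+O(\alpha^{3/2}).$$
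The vector $d/\sqrt\alpha$ has uniformly Gaussian tails, and the third derivatives of $V$ grow at most exponentially. Taylor's formula gives
$$\mathbb E[V(x_{k+J})\mid\mathcal F_k]=V(x_k)+J\alpha\,\mathcal LV(x_k)+O(\alpha^{3/2}).$$

For small $\alpha$, the remainder is absorbed by the bound (12). The starting point lies in the core. Stopping as in (8), the probability that $x_k\notin\Omega$ for some multiple $k\le K$ of $J$ is at most
$$C(1+\alpha K\nu^2)\exp(-\beta R/4)\le C(1+\alpha\gamma K)\exp(-c\,nL/\gamma).$$
Within a block that starts in $\Omega$, a fourth-moment bound shows that $|u|$ exceeds $2R$ with probability $O(\alpha^2)$. For small $\alpha$, the sum of these probabilities obeys the same bound. Finally, $|u|\le2R$ implies $f\ge-2\gamma R^2>-nL/\gamma$. ∎

### Proof of Theorem 6

We may assume that $v_0\ne0$. All iterates and pairs stay in the plane spanned by $(v_0,0)$ and $e_n$, so $n$ plays no role. Use coordinates $(r,u)$ in this plane. Let $t_k=u_k/r_k$, and write $s_k$ as a multiple of $(1,-z_k)$. We show that the state in which all these slopes vanish is attracting.

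**Step 1: linearization.** Take $b$ large and the slopes small. A pair from $f_1$ is undamped and its ratio is clipped at $\omega_+$. A pair from $f_2$ is damped and its ratio is clipped at $\omega_-$. Call the two scalings $\tau_1$ and $\tau_2$.

To first order in the slope, a pair from $f_j$ has $\hat y=\operatorname{diag}(\hat b_j,\hat a_j)s$. With $c_j=1-\tau_j\hat a_j$, formula (2) gives
$$\hat b_1=b+1,\qquad c_1=1+\tau_1(a+1),\qquad\hat b_2=\frac\eta{\tau_2},\qquad c_2=\frac{(1-\eta)(1-\tau_2(a-1))}{1+\tau_2(b-1)}.$$

Let $j=\xi_{k-1}$. We have $H_k\hat y_{k-1}=s_{k-1}$, and $H_ke_n=\tau_je_n$ when all stored slopes vanish. For any number of stored pairs, it follows that to first order
$$H_k(1,-t)=\hat b_j^{-1}\big(1,\ -c_jz_{k-1}-\tau_j\hat b_jt\big).$$
The vector $\tilde g_k$ equals $(r_k,-u_k)$ at the first step of an epoch, and $(r_k,-u_k)\pm\operatorname{diag}(b,-a)s_{k-1}$ at the second. The linearized recursion is therefore
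$$z_k=c_jz_{k-1}+\tau_j\hat b_jt_k+O(\alpha),\qquad t_{k+1}=t_k+\alpha\frac{z_k+t_k}{\hat b_j}+O(\alpha^2).\tag{13}$$
The error terms are linear forms in $(t_k,z_{k-1})$ with coefficients of the indicated size.

**Step 2: the average drift of $t_k$ is negative.** Define $\mu_0=0$ and $\mu_k=c_j\mu_{k-1}+\tau_j\hat b_j$. Fix $a$ and let $b\to\infty$. Then $c_2=O(1/b)$ and
$$c_2\tau_1\hat b_1\to-Q,\qquad Q=(1-\eta)(\tau_2(a-1)-1)\tau_1/\tau_2.$$

No loss is used more than twice in a row. Hence $\mu_k=O(b)$ always, and $\mu_k=O(1)$ after a use of $f_2$. At the end of a run of $f_1$, we have $\mu_k=S\tau_1\hat b_1+O(1)$ with $S\in\{1,1+c_1\}$. The next use of $f_2$ gives $\mu=-QS+\eta+o(1)$, and a second use gives $\mu=\eta+o(1)$. Over a run of $f_1$ and the following run of $f_2$, we thus have
$$\sum\frac{\mu_k+1}{\hat b_j}\le S\Big(2\tau_1+\frac{(4-Q)\tau_2}\eta\Big)+o(1).$$

Choose $a$, and then $b$, so that this sum is at most $-1$ and $c_1^2|c_2|\le1/2$. There is then an even $J$ such that, over any $J$ consecutive steps,
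$$\sum(\mu_k+1)/\hat b_j\le-2,\qquad\prod|c_j|\le1/4.$$

**Step 3: stability.** Put $d_k=z_{k-1}-\mu_{k-1}t_k$. By (13),
$$\begin{aligned}
d_{k+1}&=c_jd_k+O(\alpha)(|t_k|+|d_k|),\\
t_{k+1}&=\big(1+\alpha(\mu_k+1)/\hat b_j\big)t_k+O(\alpha)|d_k|+O(\alpha^2)|t_k|.
\end{aligned}$$
For small $\alpha$, Step 2 then gives
$$|t_{k+J}|\le(1-\alpha)|t_k|+C\alpha|d_k|,\qquad|d_{k+J}|\le|d_k|/2+C\alpha|t_k|.$$
So $|t|+4C\alpha|d|$ contracts by the factor $1-\alpha/2$ every $J$ steps. The linearized system is exponentially stable, uniformly over the orders of the samples.

For the nonlinear system, take as state at the start of an epoch the value $t_k$ and the last $p$ slopes. Together with the labels of their losses, these slopes determine the stored pairs up to scale. An epoch transforms the state by one of finitely many maps, indexed by the labels and by the numbers of pairs used. Each map fixes $0$ and is smooth near $0$.

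By uniform linear stability, there is a fixed number of epochs over which every admissible composition has derivative of norm at most $1/4$ at $0$. Each of these finitely many compositions halves the norm of the state in a small ball. If $|t_0|\le\delta$ with $\delta$ small, the state therefore stays small and tends to zero.

Finally, while the state is small, $r_{k+1}/r_k$ lies in $(0,1-\alpha/(2\hat b_j))$ for $k\ge1$. Hence $r_k\to0$, and so $x_k\to0$. ∎
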